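# Consistency and Visibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that, when estimating at a point $x$, a learning method may read only the labels of the training points in a prescribed window $V_n(x)$. We ask which windows allow consistency for all distributions, and show that the answer is essentially a matter of counting. If the expected number of visible points eventually exceeds a common sequence $k_n\to\infty$ under every distribution, then a tuning-free weighted average of close-by visible labels is consistent. Nothing is assumed about the shape, diameter or position of the windows. The condition is necessary up to an arbitrarily slowly growing factor in the sample size, and this factor cannot be removed. The average uses the positions of the points outside the window, and we show that this is unavoidable. There are balls in a compact subset of Hilbert space that contain an almost constant fraction of the sample, yet no method shown only their contents is consistent. Finally, for distributions with a density we construct windows through which consistency is possible only by reading far-off labels.

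**Keywords:** consistency, local learning, window estimates, regression, classification

## 1. Introduction

A learning method $f$ receives an i.i.d. sample $S_n=\{(x_i,y_i)\}_{i=1..n}$ and a new point $x$, and returns an estimate $f(S_n,x)$ of $f^*(x)=E(y|x)$. It is *consistent* if its expected error tends to 0 under every distribution. Zakai and Ritov (2009) showed that a consistent method on $\mathbb R^d$ can do without the far-off part of the sample. Up to a small smoothing operation, it behaves in the same way when trained only on a ball around $x$, provided that the radius shrinks slowly enough for the distribution at hand.

In that result the visible part of the sample is a ball from the start. Here we reverse the question. Let an arbitrary set $V_n(x)$, the *window*, be prescribed for each $x$, and hide all labels outside it. What must the windows look like if some method is to be consistent?

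One might expect a geometric answer, such as that the window should contain a well-shaped neighborhood of $x$. We will see that no geometry is needed. Let $N_n(\mu)$ be the expected number of training points in the window when the points have distribution $\mu$. Call the windows *ample* if there is a sequence $k_n\to\infty$ such that, for every $\mu$, we have $N_n(\mu)\ge k_n$ for all large $n$. Our main result is

$$\textbf{Ample windows}\quad\Longleftrightarrow\quad\textbf{Consistency using } o(n) \textbf{ of the training pairs}.$$

Moreover, one explicit method, the *balanced average*, is consistent through all ample windows, and its weights concentrate near $x$. Thus a condition that never mentions distance yields a local method. The count also determines the worst-case rate: on Lipschitz problems, any window guaranteed to show $k$ labels on average is as good as a random sample of size $k$, up to a constant factor in the loss.

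The main difficulty is that many points $x$ may rely on the same few labels. The balanced average prevents this by looking at the *positions* of all the training points. If we delete the points outside the window, as in the localization of Zakai and Ritov, the threshold moves from one extreme to the other:

| Shown to the method | Guaranteed count $k_n$ that always suffices |
|---|---|
| Visible labels and all positions | Any $k_n\to\infty$ |
| Visible pairs only | $k_n$ of order $n$, but no $k_n=o(n)$ |

Earlier work on windows mostly treats a particular estimator in a particular geometry. Averages over Euclidean balls are consistent (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980), and so are suitable kernel machines trained on nearest neighbors (Hable, 2013). Bettinger et al. (2026) study averages over general localizing sets, using a VC assumption and control of their diameter and shape. In infinite dimensions, averages over balls and nearest neighbors can fail (Preiss, 1979; Cérou and Guyader, 2006), although consistent methods exist (Hanneke et al., 2021). Pestov (2025) completed the characterization of the complete separable spaces in which the $k$-NN classifier is consistent, and Győrfi et al. (2026) analyze $k$-NN regression through the frequency with which points are selected. We differ from these works in that our positive results hold for arbitrary measurable windows and our negative results hold for arbitrary methods.

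A second related line of work describes visibility by a directed graph. Its independence number appears in the regret of online learning with feedback graphs (Alon et al., 2015), where it also matters whether the whole graph is revealed (Cohen et al., 2016). Closest to our setting, Bressan et al. (2026) characterize when the average label over arbitrary neighborhoods can be learned. Their target is the window average, whereas ours is $f^*(x)$ itself, and the two can remain far apart even when the windows shrink to $x$.

Section 2 fixes notation, and Sections 3 and 4 define windows and the balanced average. Section 5 presents the main result and shows that it is sharp. Section 6 treats methods that see only the window, Section 7 distributions with a density, and Section 8 classification. We conclude in Section 9. The longer proofs are in the appendices.

## 2. Preliminaries

Let $(X,\rho)$ be a compact metric space, with closed balls $B_{x,r}$. Labels and estimates take values in $[0,1]$, and all sets and methods are Borel measurable. For a distribution $P$ on $X\times[0,1]$ we write $\mu$ for its marginal on $X$. The loss is

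$$L_n(f)=E_{S_n,x}\,|f(S_n,x)-f^*(x)|,$$

written $L_{n,P}(f)$ when $P$ must be indicated. A method is **consistent on** $P$ if $L_{n,P}(f)\to0$, and **consistent** if this holds for all $P$.

We write $\mu^2=\mu\otimes\mu$ and $I^2=I\times I$. The $L^1$ norm is $\|\cdot\|_1$, while $\|\cdot\|$ is the Euclidean or $L^2$ norm.

Every standard Borel space is Borel isomorphic to a compact metric space. Hence our general results on the existence of consistent methods, which do not mention $\rho$, hold on all such spaces, including $\mathbb R^d$.

## 3. Windows

There are two ways to restrict a method to a window.

**Definition 1** *A **window system** is a sequence $V$ of Borel sets $V_n\subseteq X^2$. The points of $V_n(x)=\{x':(x,x')\in V_n\}$ are **visible** from $x$. A method is **masked** by $V$ if $f(S_n,x)$ does not depend on the labels $y_i$ with $x_i\notin V_n(x)$. It is **confined** to $V$ if $f(S_n,x)$ depends only on $n$, $x$ and the pairs $(x_i,y_i)$ with $x_i\in V_n(x)$.*

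Confined methods are masked. The local versions of Zakai and Ritov (2009) are confined to the balls $B_{x,R_n}$. Note that visibility need not be symmetric, and that windows do not depend on the sample.

**Definition 2** *Let $N_n(\mu)=n\mu^2(V_n)$. The system $V$ is **ample** if there is a sequence $k_n\to\infty$ such that, for every probability measure $\mu$, $N_n(\mu)\ge k_n$ for all $n\ge n_0(\mu)$. Its **guaranteed size** is $\kappa_n=\inf_\mu N_n(\mu)$.*

We always take $1\le k_n\le n$. Clearly $\kappa_n\to\infty$ implies ampleness. The converse fails: on $[0,1]$, hide exactly the points with $0<|x'-x|<r_n$, where $r_n\searrow0$. Then $\kappa_n=0$, but $N_n(\mu)/n\to1$ for every $\mu$.

Here is a general source of examples. Suppose that each point sees itself, and that among any $\alpha_n+1$ distinct points one sees another. Then

$$\kappa_n\ge \frac{n}{2\alpha_n},\qquad\text{and}\qquad \kappa_n\ge \frac n{\alpha_n}\ \text{ if $V_n$ is symmetric.}\tag{1}$$

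Indeed, by Turán's theorem any $m$ i.i.d. points contain at least $m^2/\alpha_n-m$ ordered pairs with visibility in some direction. Taking expectations and letting $m\to\infty$ gives (1). So all such windows with $\alpha_n=o(n)$ are ample, however irregular they may be.

## 4. The Balanced Average

We choose weights for $x$ and for all the training points together, as though each of them were the point of estimation. Put $z_0=x$, $z_i=x_i$ for $1\le i\le n$, and $\rho_{ij}=\rho(z_i,z_j)$. Write $i\to j$ if $i\ne j$ and $z_j\in V_n(z_i)$. Call a nonnegative matrix $w=(w_{ij})_{0\le i,j\le n}$ **admissible** if

$$w_{ij}=0\ \text{ unless } i\to j,\qquad \sum_jw_{ij}\le1\ \text{ for all } i,\qquad\sum_iw_{ij}\le4\ \text{ for all } j.$$

The last condition limits the use of each label. With $w_i$ denoting row $i$, define

$$C_i(w)=\Big(1-\sum_jw_{ij}\Big)+\sum_jw_{ij}\rho_{ij}+\|w_i\|,\qquad C(w)=\frac1{n+1}\sum_{i=0}^nC_i(w).$$

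The three terms penalize missing weight, distance and noise. Let $w^*$ be the admissible minimizer of $C$ of least Euclidean norm. The **balanced average** is

$$f_V(S_n,x)=\sum_{j=1}^nw^*_{0j}\,y_j .$$

It is masked by $V$ and is computed by convex programming. It is measurable because $w^*$ is the limit, as $\delta\searrow0$, of the unique minimizers of $C+\delta\|w\|^2$, and these are continuous in $(\rho_{ij})$ for each fixed graph.

Let $c_n(\mu)=E\,C(w^*)$. The next lemma is the argument of Stone (1977). His domination condition is obtained here from exchangeability, in the manner of the one-inclusion algorithm of Haussler et al. (1994).

**Lemma 3** *For every $P$ and every $\Lambda$-Lipschitz function $g:X\to[0,1]$,*
$$L_n(f_V)\le5\|f^*-g\|_{L^1(\mu)}+\max(1,\Lambda)\,c_n(\mu).$$
*In particular, if $c_n(\mu)\to0$ then $f_V$ is consistent on every $P$ with marginal $\mu$.*

**Proof** By uniqueness, $w^*$ is equivariant under permutations of $z_0,\dots,z_n$. Hence $E\,C_0(w^*)=c_n(\mu)$ and, for $\varphi\ge0$,

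$$E\sum_jw^*_{0j}\varphi(z_j)=\frac1{n+1}E\sum_{i,j}w^*_{ij}\varphi(z_j)\le4\int\varphi\,d\mu.\tag{2}$$

Now $|f_V(S_n,x)-f^*(x)|$ is at most

$$\Big|\sum_jw^*_{0j}\big(y_j-f^*(x_j)\big)\Big|+\Lambda\sum_jw^*_{0j}\rho_{0j}+\Big(1-\sum_jw^*_{0j}\Big)+\sum_jw^*_{0j}|f^*-g|(x_j)+|f^*-g|(x).$$

Given the positions, the first term has mean at most $\|w_0^*\|$. Applying (2) to the fourth term gives the bound. The last assertion follows because Lipschitz functions are dense in $L^1(\mu)$. ∎

## 5. Main Result

**Theorem 4** *For any window system $V$ the following are equivalent.*

*(a) $V$ is ample.*

*(b) Some consistent method masked by $V$ uses only the first $t_n$ training pairs, where $t_n=o(n)$.*

*When they hold, $c_n(\mu)\to0$ for every $\mu$, and the balanced average is consistent.*

That (b) implies (a) is simple. Let $P_0$ and $P_1$ have marginal $\mu$, with $y\equiv0$ and $y\equiv1$ respectively. If none of the first $t_n$ points is visible, a method as in (b) returns the same value in both cases. Therefore

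$$L_{n,P_0}(f)+L_{n,P_1}(f)\ge1-t_n\,\mu^2(V_n),\tag{3}$$

and consistency gives $N_n(\mu)\ge n/(2t_n)$ for large $n$.

The other direction takes two steps. Applying ampleness to $\mu$ conditioned on a fixed set $I$ shows that points of $I$ see many points of $I$ on average. We need this also for sets that change with $n$.

**Lemma 5** *If $V$ is ample with sequence $k_n$, then for every $\mu$ and $c\in(0,1]$,*
$$\liminf_{n\to\infty}\ \frac n{k_n}\ \inf_{\mu(I)\ge c}\mu^2(V_n\cap I^2)>0.$$

The proof, in Appendix A, merges infinitely many offending sets into a single distribution that violates ampleness. The second step, in Appendix B, shows that such sets are the only obstacle to finding good weights.

**Lemma 6** *If $V$ is ample with sequence $k_n$, then $c_n(\mu)\to0$ for every $\mu$. The same holds when the balanced average, with windows $V_n$, is formed from only the first $t_n\ge n/\sqrt{k_n}$ training pairs.*

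Lemmas 3 and 6, with $t_n=n$ and with $t_n=\lceil n/\sqrt{k_n}\rceil$, complete the proof of Theorem 4.

It follows that any consistent method can be replaced by a local average over the same windows, at the price of a slightly larger sample.

**Corollary 7** *Suppose that some consistent method is masked by $V$. Let $m_n\to\infty$ be any integers with $m_n=o(n)$, and put $V'_n=V_{m_n}$. Then $f_{V'}$ is consistent. It remains so when all weights outside $B_{x,R_n}$ are set to 0, for radii $R_n\to0$ that depend on $\mu$ but not on $f^*$.*

**Proof** By (3) with $t_n=n$, we have $m\mu^2(V_m)\ge1/2$ for large $m$. So $V'$ is ample. Take $R_n=\sqrt{c_n(\mu)}$. By Markov's inequality, the expected weight outside $B_{x,R_n}$ is at most $c_n(\mu)/R_n\to0$. ∎

A guaranteed size gives a finite-sample bound (Appendix C).

**Theorem 8** *If $X$ can be partitioned into $M$ sets of diameter at most $\varepsilon$, then for every $\mu$,*
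$$c_n(\mu)\le8\varepsilon+\frac{17M}{\kappa_n\varepsilon}.$$
*In particular, if $X=[0,1]^d$ and $f^*$ is 1-Lipschitz, then $L_n(f_V)\le A_d\,\kappa_n^{-1/(d+2)}$.*

*Conversely, for all $1\le k\le n$ there are windows on $[0,1]^d$ with $\kappa_n\ge k$ through which every masked method has loss at least $a_d\,k^{-1/(d+2)}$ on some such distribution. Here $a_d,A_d>0$ depend only on $d$.*

It is tempting to drop the common sequence $k_n$ from the definition of ampleness, and ask only that the number of visible points diverge under each distribution. This is not enough, even for windows that shrink to $x$ (Appendix D).

**Proposition 9** *There are windows $V_n(x)\subseteq B_{x,1/\sqrt n}$ on $[0,1]$ such that $n\mu(V_n(x))\to\infty$ in $\mu$-probability for every $\mu$, but no masked method is consistent.*

## 6. Removing the Unseen Points

The balanced average looks at the positions of points whose labels it may not read. We now ask whether some other method could avoid this, for example a support vector machine trained on the window.

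**Theorem 10** *(a) If $\liminf\kappa_n/n>0$, then some consistent method is confined to $V$.*

*(b) Let $1\le k_n\le n$ and $k_n=o(n)$. There are a compact set $X\subset\ell_2$ and radii $R_n\to0$ such that the windows $B_{x,R_n}$ have $\kappa_n\ge k_n$ for all $n$, while every method confined to them has*
$$\limsup_{n\to\infty}L_n(f)\ge1/2$$
*on some distribution with $y=f^*(x)\in\{0,1\}$.*

The constant guess $1/2$ already has loss $1/2$. Yet if $k_n\to\infty$, then by Theorem 4 a weighted average of the labels in those same balls is consistent. What the confined methods lack is only unlabeled data from outside the ball. By a Borel isomorphism the example can be moved to $[0,1]$, where the windows are no longer balls.

The proof is in Appendix E. As in the construction of Preiss (1979), a rare group of points is seen by almost all the others. To defeat every method, and not only the plain average, we use a theorem of Herwig (1998) to make this group indistinguishable within the ball from the group to which $x$ belongs.

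## 7. Distributions with a Density

The results of Zakai and Ritov (2009) extend to every set of distributions closed under conditioning on balls, such as those whose marginal has a density. The locality in Corollary 7 does not extend in this way. On that smaller set, far-off labels can be indispensable.

**Theorem 11** *There is a window system $V$ on $[0,1]$ with the following properties.*

*(a) $\liminf N_n(\mu)/n>0$ whenever $\mu$ has a density.*

*(b) Some method confined to $V$ is consistent on every $P$ whose marginal has a density.*

*(c) For every sequence $R_n\to0$, every method masked by the windows $V_n(x)\cap B_{x,R_n}$ is inconsistent on some $P$ with uniform marginal and $y=f^*(x)\in\{0,1\}$.*

These windows become thinner as one approaches $x$, so the closest visible labels may be unrepresentative. The method in (b) uses far-off labels to find out how thin a subsample can be trusted (Appendix F). There is no conflict with the theorem of Zakai and Ritov, whose radii may depend on $f^*$.

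## 8. Classification

Take labels in $\{0,1\}$, and call a classifier consistent if its expected 0-1 loss tends to the Bayes loss under every distribution. The classifier $1\{f>1/2\}$ has excess loss at most $2L_n(f)$. In the other direction, when $y=f^*(x)$ the expected 0-1 loss of a classifier equals its loss $L_n$. The lower bounds in (3), Theorem 10(b) and Theorem 11(c) use only such distributions, so we obtain the following.

**Corollary 12** *The equivalence in Theorem 4, and Theorems 10 and 11, hold for classifiers. If $V$ is ample, then $1\{f_V>1/2\}$ is a consistent classifier.*

## 9. Concluding Remarks

Why should a count imply locality? Windows that are well populated under every distribution are well populated under those concentrated on small sets, so close-by points must often see one another. Lemmas 5 and 6 show that, with a little room to spare, they do so evenly enough for a local average to work. To find the right weights, however, a method may have to look outside the window.

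We have not characterized the borderline case, in which $N_n(\mu)\to\infty$ for each $\mu$ with no common rate. Proposition 9 shows that the count alone no longer suffices there. We also leave open which individual window systems admit a consistent confined method, and whether the balanced average is consistent with probability 1.

## Appendix A. Proof of Lemma 5

The construction resembles a Riesz product, and is in the spirit of Mycielski's (1967) construction of perfect sets that avoid a null relation.

Suppose that the lemma fails. Then along a subsequence there are sets $I_n$ with

$$\mu(I_n)\ge c,\qquad \frac n{k_n}\,\mu^2(V_n\cap I_n^2)\to0.\tag{4}$$

Passing to a further subsequence, $1_{I_n}\to g$ weakly in $L^2(\mu)$, where $0\le g\le1$ and $\int g\,d\mu\ge c$. From now on $n$ runs along this subsequence.

Choose a compact set $D\subseteq\{g\ge c/2\}$ with $\mu(D)>0$. Put $\nu_0=\mu(\cdot\,|D)$, and $h_n=1_{I_n}/g$ on $D$. Then $0\le h_n\le2/c$ and $h_n\to1$ weakly in $L^2(\nu_0)$. Since product functions span a dense subspace, also $h_n(x)h_n(x')\to1$ weakly in $L^2(\nu_0^2)$.

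We recursively choose $n_1<n_2<\cdots$ and open sets $O_j\supseteq V_{n_j}$ so that the measures $\nu_j=h_{n_j}\nu_{j-1}$ satisfy

$$\frac12<\nu_j(D)<2,\qquad\nu_j^2(O_i)<\frac{k_{n_i}}{8n_i}\quad(i\le j).\tag{5}$$

Suppose that $\nu_{j-1}$ is given. It has a bounded density with respect to $\nu_0$. By the two weak limits above, $h_n\nu_{j-1}$ therefore satisfies the finitely many strict inequalities of stage $j-1$ for all large $n$. Furthermore,

$$(h_n\nu_{j-1})^2(V_n)\le(2/c)^{2j}\mu(D)^{-2}\,\mu^2(V_n\cap I_n^2),$$

which by (4) is less than $k_n/(8n)$ for large $n$. Take such an $n$ as $n_j$, and obtain $O_j$ from the outer regularity of $\nu_j^2$. This gives (5).

As $D$ is compact, a subsequence of $(\nu_j)$ converges weakly to a measure $\nu$ of mass at least $1/2$, and the product measures converge weakly to $\nu^2$. Each $O_i$ is open, so

$$\nu^2(V_{n_i})\le\nu^2(O_i)\le\frac{k_{n_i}}{8n_i}.$$

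Thus $\bar\nu=\nu/\nu(D)$ has $N_{n_i}(\bar\nu)\le k_{n_i}/2$ for all $i$, contradicting ampleness. ∎

## Appendix B. Proof of Lemma 6

Fix $\mu$, and fix $\varepsilon>0$ with $1/\varepsilon$ an integer. Partition $X$ into $M$ cells of diameter at most $\varepsilon$. Put $T=n/k_n^{3/4}$ and $W=V_n\cap\{(x,x'):\rho(x,x')\le\varepsilon\}$. We first construct weights for $\mu$, and then transfer them to the sample.

**Weights for $\mu$.** Let $\mathcal U=\{u\in L^2(\mu^2):0\le u\le T1_W\}$. For $u\in\mathcal U$ put

$$a(x)=1-\int u(x,x')\,d\mu(x'),\qquad b(x')=1-\int u(x,x')\,d\mu(x).$$

The set $\mathcal U$ is convex and weakly compact, so the convex continuous functional $\Phi=\|a\|^2+\|b\|^2$ has a minimizer $u$. Fix a Borel version with $0\le u\le T1_W$ everywhere. Comparison with the zero function gives $\Phi\le2$, and hence

$$\int u\,d\mu^2=1-\int a\,d\mu\le3.\tag{6}$$

Optimality gives $\int(a(x)+b(x'))(v-u)\,d\mu^2\le0$ for all $v\in\mathcal U$. This has two consequences. First, $u=T$ almost everywhere on $W\cap\{a(x)+b(x')>0\}$. Second, taking $v=0$ gives $\int a(1-a)\,d\mu+\int b(1-b)\,d\mu\ge0$, that is,

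$$\Phi\le\int(a+b)\,d\mu.\tag{7}$$

Let $D=\{x:a(x)+b(x)>\varepsilon\}$. We claim that $\mu(D)<\varepsilon$ for large $n$. Since $a,b\le1$, we have $-1<a\le1$ on $D$. Split $D$ into $2M/\varepsilon$ pieces, each contained in a cell, on each of which $a$ varies by at most $\varepsilon$. If $\mu(D)\ge\varepsilon$, some piece $I$ has $\mu(I)\ge\varepsilon^2/(2M)$. For $x,x'\in I$ we have $\rho(x,x')\le\varepsilon$ and

$$a(x)+b(x')\ge a(x')+b(x')-\varepsilon>0.$$

So $u=T$ almost everywhere on $V_n\cap I^2$, and (6) yields $(n/k_n)\,\mu^2(V_n\cap I^2)\le3k_n^{-1/4}$. By Lemma 5 this is impossible for large $n$, which proves the claim. Now (7) gives $\Phi\le\varepsilon+2\mu(D)\le3\varepsilon$.

**Weights for the sample.** Let the sample size be $t\ge n/\sqrt{k_n}$, so that $T/t\to0$. For $0\le i,j\le t$ put $v_{ij}=u(z_i,z_j)/t$ if $i\ne j$, and $v_{ii}=0$. Let $A_i$ and $B_j$ be the row and column sums of $v$. By (6), $\int u^2\,d\mu^2\le3T$. Conditioning on $z_i$, we find

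$$E(A_i-1)^2,\ E(B_i-1)^2\le3\varepsilon+3T/t,\qquad E\|v_i\|^2\le3T/t.\tag{8}$$

The matrix $w_{ij}=v_{ij}/\max(1,A_i,B_j)$ is admissible. Whenever $v_{ij}>0$,

$$v_{ij}-w_{ij}\le v_{ij}\Big(\frac{(A_i-1)_+}{A_i}+\frac{(B_j-1)_+}{B_j}\Big).$$

Summing over $i$ and $j$ gives

$$\sum_i\Big(1-\sum_jw_{ij}\Big)\le\sum_i(1-A_i)_++\sum_j(B_j-1)_+.$$

Also $w\le v$, and $w_{ij}=0$ when $\rho_{ij}>\varepsilon$. By (8), $\limsup_nE\,C(w^*)\le\limsup_nE\,C(w)\le2\sqrt{3\varepsilon}+\varepsilon$. Finally let $\varepsilon\to0$. ∎

## Appendix C. Proof of Theorem 8

**Upper bound.** Fix the positions. Introduce multipliers $1-a_i\ge0$ for the row constraints and $b_j\ge0$ for the column constraints. The Lagrangian of $(n+1)C$ is

$$\sum_i(a_i-4b_i)+\sum_i\Big[\|w_i\|-\sum_{j:\,i\to j}w_{ij}(a_i-b_j-\rho_{ij})\Big].$$

The infimum of the $i$-th bracket over $w_i\ge0$ is 0 if

$$\sum_{j:\,i\to j}(a_i-b_j-\rho_{ij})_+^2\le1,\tag{9}$$

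and $-\infty$ otherwise. The objective is finite and convex and the constraints are linear, so strong duality holds. It therefore suffices to bound $\sum_i(a_i-4b_i)$ subject to $a_i\le1$, $b_i\ge0$ and (9).

An index with $a_i\le8\varepsilon$ or $a_i\le4b_i$ contributes at most $8\varepsilon$. Group the other indices by the cell containing $z_i$ and by the number $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau/2<a_i\le\tau$. In such a group $I$ we have $\tau>8\varepsilon$ and $b_i<\tau/4$, so $a_i-b_j-\rho_{ij}>\tau/8$ for all $i,j\in I$. By (9), each $i\in I$ sees at most $64/\tau^2$ other members of $I$. The definition of $\kappa_n$, applied to the empirical measure of $(z_i)_{i\in I}$, gives

$$\frac{\kappa_n}n|I|^2\le|I|+\frac{64|I|}{\tau^2}.$$

The group therefore contributes at most $\tau|I|\le65n/(\kappa_n\tau)$. The sum of $1/\tau$ over the relevant values of $\tau$ is at most $1/(4\varepsilon)$, and there are $M$ cells. Hence $C(w^*)\le8\varepsilon+17M/(\kappa_n\varepsilon)$.

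On $[0,1]^d$ we may assume $\kappa_n\ge1$. Take $\varepsilon=\kappa_n^{-1/(d+2)}$ and $M=O(\varepsilon^{-d})$, and apply Lemma 3 with $g=f^*$.

**Lower bound.** This is Assouad's argument. Let $h=1/\lceil k^{1/(d+2)}\rceil$ and $m=\lfloor n/k\rfloor$. Cut $[0,1]^d$ into cubes $Q$ of side $h$, and cut each cube into $m$ numbered slabs of equal volume. Let two points see each other when their slabs have the same number. Then $\mu^2(V_n)\ge1/m$ for every $\mu$, so $\kappa_n\ge k$.

Take the uniform marginal and binary labels, with

$$f^*(x)=\tfrac12+\tfrac12\sigma_Q\operatorname{dist}(x,\partial Q)\qquad(x\in Q),$$

where the $\sigma_Q$ are independent fair signs. Fix $x\in Q$ and the other signs. On average $nh^d/m\le2kh^d$ labels in $Q$ are visible, and each contributes at most $4h^2/3$ to the Kullback–Leibler divergence between the two values of $\sigma_Q$. The total divergence is less than 3. Every guess of $\sigma_Q$ thus errs with probability at least $e^{-3}/4$ (Tsybakov, 2009, Lemma 2.6). The loss averaged over the signs is then at least $(e^{-3}/8)\,E\operatorname{dist}(x,\partial Q)$, which is $h$ times a positive constant depending only on $d$. ∎

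## Appendix D. Proof of Proposition 9

The following notation is also used in Appendix F. Let $\lambda$ be Lebesgue measure on $[0,1]$, and let $[x]_r$ be the cell containing $x$ in the partition into dyadic intervals of length $2^{-r}$. Put $s=\lceil\log_2n\rceil$. Let $H_l=H_{l,n}$ be the set of points whose binary digits in places $s+1,\dots,s+l$ all vanish. Thus $[0,1]=H_0\supset H_1\supset\cdots$ and $\lambda(H_l)=2^{-l}$.

Fix $l$, let $r=r_n\le s$ tend to infinity, and let $T_nq(x)$ be the average of $q$ over $[x]_r\cap H_l$. The operators $T_n$ have norm at most $2^l$ on $L^1(\lambda)$, and they fix any given dyadic step function for large $n$. Therefore

$$T_nq\to q\quad\text{in }L^1(\lambda),\ \text{ for every }q\in L^1(\lambda).\tag{10}$$

Now define

$$V_n(x)=\bigcup_{0\le l\le s/4}\big([x]_{s-2l}\cap H_l\big).$$

The $l$-th piece has Lebesgue measure $2^{l-s}$ and lies within distance $2^{-s/2}\le n^{-1/2}$ of $x$.

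**The count diverges.** Decompose $\mu$ into a singular part and a part with density $p$. For almost every $x$ under the singular part, the differentiation theorem for measures gives $2^s\mu([x]_s)\to\infty$, so the piece $l=0$ suffices. For the other part, $n\mu(V_n(x))\ge2^{l-1}T_np(x)$ for every fixed $l$ and large $n$, with $r=s-2l$. Since $l$ is arbitrary, (10) gives divergence in probability on $\{p>0\}$.

**No masked method is consistent.** Suppose that $f$ is one. Let $\mathcal E=\{\eta\in L^1(\lambda):1/4\le\eta\le3/4\}$, a complete metric space. Write $L_n(\eta)$ for the loss of $f$ with marginal $\lambda$, binary labels and $f^*=\eta$. Each $L_n$ is continuous on $\mathcal E$, and $L_n\to0$ pointwise. By Baire's theorem there are $\eta_0\in\mathcal E$ and integers $n_0$ and $J\ge2$ such that

$$L_n(\eta)\le0.01\quad\text{whenever } n\ge n_0,\ \eta\in\mathcal E,\ \|\eta-\eta_0\|_1\le2^{-J}.$$

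Choose $\eta_1\in\mathcal E$ with $|\eta_1-\eta_0|\ge1/4$ everywhere. For $n\ge n_0$, let $\eta'$ equal $\eta_1$ on $H_J$ and $\eta_0$ elsewhere. Then $L_n(\eta')\le0.01$.

The expected number of visible points outside $H_J$ is less than $2^J$. Put $K=2^{J+2}$. Under $\eta'$, with probability at least $1-0.08-\frac14-\frac14>0.4$, the following all hold: $|f(S_n,x)-\eta'(x)|<1/8$, $x\notin H_J$, and at most $K$ visible points lie outside $H_J$. So the event

$$\big\{|f(S_n,x)-\eta_1(x)|\ge1/8,\ \text{and at most $K$ visible points lie outside }H_J\big\}$$

has probability at least $0.4$ under $\eta'$. It is determined by the positions and the visible labels. On this event their likelihood under $\eta_1$ is at least $3^{-K}$ times their likelihood under $\eta'$. Hence $L_n(\eta_1)\ge3^{-K}/20$ for all $n\ge n_0$, a contradiction. ∎

## Appendix E. Proof of Theorem 10

**Part (a).** Suppose that $\kappa_n/n\ge p>0$ for large $n$. Choose partitions of $X$ into at most $\sqrt n$ cells whose maximal diameter tends to 0. Let $Q(x)$ be the cell of $x$, and put $W(x)=V_n(x)\cap Q(x)$. The method averages the labels in $W(x)$, returning 0 if there are none.

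Fix $\delta>0$. For a cell $Q$ let $I=\{x\in Q:\mu(W(x))\le\delta\mu(Q)\}$. Conditioning $\mu$ on $I$ gives

$$p\,\mu(I)^2\le\mu^2(V_n\cap I^2)\le\delta\,\mu(I)\mu(Q).$$

These sets therefore have total measure at most $\delta/p$ (compare the bound on light neighborhoods in Bressan et al., 2026). The cells of measure below $n^{-3/4}$ have total measure at most $n^{-1/4}$.

For all other $x$ we have $n\mu(W(x))\ge\delta n^{1/4}$. Uniformly over these $x$, the expected distance between the estimate and the $\mu$-average of $f^*$ over $W(x)$ tends to 0. That average differs from $f^*(x)$ by at most

$$\frac1{\delta\,\mu(Q(x))}\int_{Q(x)}|f^*(x')-f^*(x)|\,d\mu(x').$$

The integral of this expression over $x$ tends to 0, as one sees by approximating $f^*$ in $L^1(\mu)$ by a continuous function. Thus $\limsup L_n\le\delta/p$ for every $\delta>0$.

**Part (b).** We use the following theorem of Herwig (1998).

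> *Let $m\ge3$. Every finite graph $A$ with no clique of size $m$ is an induced subgraph of a finite graph $G$ with no clique of size $m$, such that every isomorphism between induced subgraphs of $A$ extends to an automorphism of $G$.*

By taking complements, the same is true with independent sets in place of cliques.

*The graphs.* Given $G_1,\dots,G_{j-1}$, put $\alpha_j=2^j\prod_{i<j}|G_i|$. Choose $n_j>n_{j-1}$ such that $k_n\le n/\alpha_j$ for all $n\ge n_j$.

Let $A_j$ consist of $2^j+1$ disjoint blocks, each of $j(n_j+1)^2$ vertices. One block, $Z_j$, is called the hub. Two distinct vertices are adjacent when they lie in the same block or when one of them lies in the hub. The largest independent set has size $2^j$. Let $G_j\supseteq A_j$ be given by Herwig's theorem, with no independent set of size $2^j+1$.

*The space.* Let $\tau_j=1/(2|G_j|)$. Represent the vertices $v$ of $G_j$ by unit vectors $e_j(v)$, with inner product $\tau_j$ for adjacent vertices and 0 for distinct non-adjacent ones. This is possible because the Gram matrix is diagonally dominant. Let $\beta_1=1$ and $\beta_{j+1}^2=\tau_j\beta_j^2/4$. We identify $X=\prod_jG_j$ with its compact image under $(v_j)\mapsto\bigoplus_j\beta_je_j(v_j)\in\ell_2$.

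Coordinate $j$ contributes $0$, $(2-2\tau_j)\beta_j^2$ or $2\beta_j^2$ to a squared distance. All later coordinates together contribute at most $\tau_j\beta_j^2$. Put $r_j^2=(2-\tau_j)\beta_j^2$. Two points are then within distance $r_j$ exactly when their first $j-1$ coordinates agree and their $j$-th coordinates are equal or adjacent.

Let $R_n=r_j$ for $n_j\le n<n_{j+1}$, and $R_n=\operatorname{diam}X$ for $n<n_1$. Among any $\alpha_j+1$ points, two are within distance $r_j$. So (1) gives $\kappa_n\ge k_n$ for all $n$.

*The distributions.* Let $\theta\in\{0,1\}$, and let $\gamma_j$ be an automorphism of $G_j$ for each $j$. Define $P_{\gamma,\theta}$ by drawing independent uniform vertices $a(j)\in A_j$ and setting

$$x=\big(\gamma_ja(j)\big)_{j\ge1},\qquad y=\theta+\#\{j:a(j)\in Z_j\}\pmod2.$$

The count is almost surely finite by the Borel–Cantelli lemma, and $y$ is a function of $x$. Now choose $\theta$ and all the $\gamma_j$ independently and uniformly.

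Fix a confined method $f$ and a level $j$, and let $n=n_j$. Let $a_0$ generate the test pair and $a_1,\dots,a_n$ the training pairs. Let $K$ be the block containing $a_0(j)$, and put $J=\{t\ge1:a_t(j)\in K\cup Z_j\}$. Let $\mathcal F$ be generated by $K$, $J$, and all $\gamma_i$ and $a_t(i)$ with $i\neq j$. We condition on $\mathcal F$ and assume that $K\ne Z_j$, which fails with probability less than $2^{-j}$.

The variables $\theta$ and $\xi_t=1\{a_t(j)\in Z_j\}$, $t\in J$, are now independent fair bits. All visible indices lie in $J$. Hence the output of $f$ is determined by $\mathcal F$, the bits $\theta+\xi_t \pmod 2$ for $t\in J$, and the tuple

$$U=\big(\gamma_ja_t(j)\big)_{t\in J\cup\{0\}}.$$

Since $K\cup Z_j$ is a clique of $A_j$, any two equally long tuples of distinct vertices in it are related by an automorphism of $G_j$. Consequently, if we condition further on $\theta$ and on any distinct values of $a_0(j),\dots,a_n(j)$, the law of $U$ is always the same. When these values are not distinct, replace $U$ by an independent draw from that law. The overall probability of a replacement is at most $(n+1)^2/|A_j|\le1/j$.

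After this modification, $U$ is independent of $(\theta,\xi)$ given $\mathcal F$. The output is then conditionally independent of $\theta$, while the test label is $\theta$ plus an $\mathcal F$-measurable bit. So the modified output has conditional expected loss $1/2$. It follows that

$$E_{\gamma,\theta}\,L_{n_j,P_{\gamma,\theta}}(f)\ge\frac12-2^{-j}-\frac1j.$$

By the reverse Fatou lemma, $E_{\gamma,\theta}\limsup_jL_{n_j,P_{\gamma,\theta}}(f)\ge1/2$. Some fixed $(\gamma,\theta)$ therefore has the required property. ∎

## Appendix F. Proof of Theorem 11

With the notation of Appendix D, let

$$V_n(x)=\bigcup_{l\ge1}\big(H_l\setminus[x]_l\big).$$

**Part (a).** If $\mu$ has a density, then for fixed $l$ and $x$, (10) gives $\mu(H_l\setminus[x]_l)\to2^{-l}(1-\mu([x]_l))$. For $l$ large enough this limit is positive for all $x$.

**Part (c).** Choose $l_n\to\infty$ with $2^{l_n}R_n\to0$. Then $B_{x,R_n}\subseteq[x]_{l_n}$ with $\lambda$-probability tending to 1, and all visible points of $[x]_{l_n}$ lie in $H_{l_n,n}$.

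Take a subsequence along which $\sum2^{-l_n}\le1/2$, and let $D$ be the complement of the union of the corresponding sets $H_{l_n,n}$. Consider the labels $y\equiv0$ and $y=1_D(x)$. Along the subsequence, a method as in (c) returns the same value for both whenever $B_{x,R_n}\subseteq[x]_{l_n}$. Its two losses thus sum to at least $\lambda(D)-o(1)\ge1/2-o(1)$.

**Part (b).** We compare successive estimates, as in the method of Lepskii (1990). As in hat-guessing games (Hardin and Taylor, 2013), each point makes the comparison only outside its own cell.

Let $p$ be the density of $\mu$, and put $\psi(t)=t/(1+t)$ and $h=\psi(pf^*)$. For $r=\lfloor s/2\rfloor$ and $1\le l\le r$, define

$$h_l(z)=\psi\Big(\frac{2^{r+l}}n\sum_iy_i1\{x_i\in[z]_r\cap H_l\}\Big).$$

The argument of $\psi$ has mean $T_n(pf^*)(z)$, and its variance is at most $2^{r+l}/n$ times this mean. Since $\psi$ is 1-Lipschitz, (10) gives

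$$E\|h_l-h\|_1\to0\quad\text{for each fixed }l,\tag{11}$$

where the norm is that of $L^1(\lambda)$.

The pairs visible from $x$ determine $h_l$ and $h_{l+1}$ outside $[x]_l$. Let $J=J(x)$ be the first $l<r$ with

$$\int_{[0,1]\setminus[x]_l}|h_{l+1}-h_l|\,d\lambda>2^{-l},$$

and let $J=r$ if there is none. Let $\hat h(x)$ be the average of $h_J$ over $[x]_{J-1}\setminus[x]_J$. This estimate is confined to $V$. We claim that $\hat h(x)\to h(x)$ in probability when $x\sim\lambda$ is independent of the sample.

Fix an integer $m\ge1$. By (11), $J(x)\ge m$ with probability tending to 1. Let $\mathcal L$ be the set of $l$ with $m\le l<r$ and $\|h_{l+1}-h_l\|_1\le2^{1-l}$, and put

$$G=|h_m-h|+\sum_{l\in\mathcal L}|h_{l+1}-h_l|.$$

This function does not depend on $x$, and $E\|G\|_1\le2^{2-m}+o(1)$. Every $l$ with $m\le l<J(x)$ belongs to $\mathcal L$, because the omitted cell has length $2^{-l}$ and the functions take values in $[0,1]$. So if $J(x)\ge m$, then $|h_{J(x)}-h|\le G$ everywhere, and

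$$|\hat h(x)-h(x)|\le2\sup_{l\ge0}\,2^l\!\int_{[x]_l}G\,d\lambda+2\sup_{l\ge m-1}2^l\!\int_{[x]_l}|h-h(x)|\,d\lambda.$$

By the dyadic maximal inequality, the first term exceeds $\varepsilon$ with probability at most $2E\|G\|_1/\varepsilon$. The second term tends to 0 almost everywhere as $m\to\infty$, by Lebesgue's differentiation theorem. Letting $n\to\infty$ and then $m\to\infty$ proves the claim.

Thus $\psi^{-1}(\hat h(x))\to p(x)f^*(x)$ in probability. The same procedure, with all visible labels replaced by 1, estimates $p(x)$. Both limits also hold for $x\sim\mu$, since $\mu\ll\lambda$. As $p>0$ $\mu$-almost everywhere, the ratio of the two estimates, truncated to $[0,1]$ and set to 0 when undefined, converges to $f^*(x)$ in probability. It is bounded, so its loss tends to 0. ∎
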